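\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
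\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Near-optimal Oracle Complexity of Nonconvex-concave Saddle Point Problems with Bilevel Structure and Non-Euclidean Primal Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex-concave saddle point problems over compact convex sets with a strongly convex lower-level problem. Smoothness is assumed on a neighborhood of the primal set, in a general norm for the minimization variable and in the Euclidean norm for the maximization variable. Primal stationarity is measured by the Frank--Wolfe gap. For fixed problem constants and high dimension, we determine up to logarithmic factors how many oracle calls a deterministic method needs to find an $\epsilon$-stationary solution. (i) For the $\ell_\infty$ and spectral norms the answer is $\epsilon^{-11/4}$, and it drops to the Euclidean rate $\epsilon^{-5/2}$ when the objective is affine in the maximization variable. In these geometries, concave objectives are therefore polynomially harder than affine ones. The upper bounds are independent of the dimension for $\ell_\infty$ and polylogarithmic in it for the spectral norm. (ii) For guarantees that hold in every norm with no dependence on the dimension, the answer is $\epsilon^{-3}$ for both affine and concave objectives, and a one-sided projection-free method attains it. The lower bounds hold even without a lower-level problem.
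\end{abstract}

\section{Introduction}
Robust learning models often combine two kinds of nesting. An adversary chooses weights against the learner, and the learner's loss depends on a model that is itself obtained by training. This leads to the saddle point (SP) problem with bilevel structure (SPB)
\begin{equation}\label{eq:spb}
\min_{x\in\cX}\max_{y\in\cY}\ \cL(x,y)\triangleq\Phi(x,\theta^*(x),y)\qquad\text{s.t.}\quad\theta^*(x)=\argmin_{\theta\in\R^m}g(x,\theta),
\end{equation}
where $\cX\subset\R^n$ and $\cY\subset\R^d$ are compact and convex, $\Phi$ is concave in $y$, and $g$ is strongly convex in $\theta$.

Ahmadi and Yazdandoost Hamedani \cite{AY} treat the two sets differently. They project onto $\cY$, but access $\cX$ through a linear minimization oracle (LMO) and measure primal stationarity by the Frank--Wolfe gap. Their method takes $\cO(\epsilon^{-4})$ iterations, and $\cO(\epsilon^{-3})$ when $\Phi$ is linear in $y$. Neither the LMO nor the gap refers to an inner product on the primal space, so it is natural to measure smoothness in the norm that fits $\cX$. This raises two questions. What is the complexity of \eqref{eq:spb} when only the maximization variable is Euclidean? And is a concave objective really harder than a linear one? We show that both answers depend on the norm.

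\subsection{Literature Review}
\paragraph{Bilevel Optimization.} With a strongly convex lower level, the gradient of the implicit objective, or hypergradient, can be estimated by one lower-level solve and one linear solve \cite{GW}. Conditional gradient methods built on such estimates are analyzed in \cite{Abol,Palm}. We use these estimates in the standard way.

\paragraph{Saddle Point Problem.} For Euclidean nonconvex-concave problems, $\tO(\epsilon^{-5/2})$ gradients suffice for game stationarity \cite{LJJ,OLR}. The logarithms were recently removed \cite{PZL,ZXS,KMZ}, and a matching lower bound was proved for deterministic methods \cite{PZL} and for zero-respecting methods \cite{ZXS}. These algorithms convexify the problem by adding a squared Euclidean distance, and on a box their guarantees lose a polynomial factor in $n$. With conditional gradient steps in $x$, the known bounds are $\tO(\epsilon^{-7/2})$ gradients for a multi-loop method, of which $\cO(\epsilon^{-3})$ are primal \cite{Nou}, and $\cO(\epsilon^{-4})$ for single-loop methods \cite{Bor,GSH}.

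The $\ell_\infty$ geometry is a known obstacle. Smooth convex minimization cannot be accelerated in it, up to logarithmic factors \cite{GN}. Sherman \cite{She} circumvents the lack of a good regularizer for bilinear box-simplex games.

\paragraph{Saddle Point Problem with Bilevel Structure.} Problem \eqref{eq:spb} was studied for strongly concave $\Phi$ in \cite{HZY}, for linear $\Phi$ in \cite{Gu}, and for general concave $\Phi$ in \cite{AY}. We know of no earlier tight bound for \eqref{eq:spb}, or for its single-level case, with a non-Euclidean primal norm and a Euclidean dual variable.

\subsection{Contribution}
Our results hold under Assumptions \ref{as:sets}--\ref{as:g}, which require smoothness, and concavity in $y$, for $x$ in a neighborhood of $\cX$. The problem constants are regarded as fixed.
\begin{itemize}
\item For the $\ell_\infty$ and spectral norms, we give a method that uses $\tO(\epsilon^{-11/4})$ oracle calls, and $\tO(\epsilon^{-5/2})$ calls when $\Phi$ is affine in $y$. In both cases it needs only $\tO(\epsilon^{-5/2})$ hypergradients and lower-level solves. The bounds are independent of the dimension for $\ell_\infty$ and polylogarithmic in it for the spectral norm.
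\item Both exponents are optimal for deterministic methods, already in dimension polynomial in $1/\epsilon$.
\item In every norm, a one-sided projection-free version uses $\tO(\epsilon^{-3})$ calls. No deterministic method has a better dimension-free exponent, even for affine $\Phi$ on the $\ell_1$ or nuclear-norm ball.
\end{itemize}
Table \ref{tab} summarizes these results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Norm on $x$ & $\Phi$ affine in $y$ & $\Phi$ concave in $y$\\
\midrule
Euclidean, single level (\cite{PZL} and Theorem \ref{thm:lower}(a)) & $\epsilon^{-5/2}$ & $\epsilon^{-5/2}$\\
$\ell_\infty$ or spectral (this paper) & $\epsilon^{-5/2}$ & $\epsilon^{-11/4}$\\
Worst case over all norms and dimensions (this paper) & $\epsilon^{-3}$ & $\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\caption{Deterministic oracle complexity in high dimension, up to logarithmic factors.}\label{tab}
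\end{table}

The method plays an optimistic learner \cite{RS} against a learner that moves second, as in \cite{WA}. On a box the first learner is a form of AdaGrad \cite{DHS}, whose regret is known to be a Rademacher average \cite{FRS}. For a linear coupling, this average is bounded as in the little Grothendieck theorem \cite{Pis}. The key additional step is that concavity makes a nonlinear coupling almost affine on the relevant dual points (Lemmas \ref{lem:affine} and \ref{lem:rad}).

The lower bounds use the zero-chain technique of \cite{CDHS}, with inner chains inserted in an outer nonconvex chain \cite{LTZJ}. The layout of our stages is the same as in \cite{PZL}. The exponent $11/4$ comes from a new nonlinear term that hides part of the coupling from the algorithm.

\subsection{Motivating Examples}
\textbf{Robust Multi-task Learning:} In the regression model of \cite{AY}, each task mixes a shared and a task-specific predictor with a coefficient in $[0,1]$, and an adversary weights the validation losses. The mixing coefficients range over a box, whose Euclidean diameter grows with the number of tasks and whose $\ell_\infty$ diameter does not.

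\noindent\textbf{Matrix-valued Parameters:} When the shared parameter is a weight matrix, constraints and smoothness are often expressed in the spectral norm \cite{Pet}. Training such a parameter against an adversary gives an instance of \eqref{eq:spb} in that geometry.

\section{Preliminaries}
\subsection{Assumptions and Definitions}
The primal space $\R^n$ carries a norm $\|\cdot\|$, and gradients in $x$ are measured in the dual norm $\|\cdot\|_*$. The variables $\theta$ and $y$ carry the Euclidean norm $|\cdot|$. On product spaces we add the norms.

\begin{assumption}[Constraint sets]\label{as:sets}
$\cX$ and $\cY$ are compact and convex, with diameters at most $1$. The set $\cU$ is open and convex and contains $\cX+\{x:\|x\|\le1/2\}$.
\end{assumption}
\begin{assumption}[Upper-level objective function]\label{as:phi}
$\Phi$ is continuously differentiable on a neighborhood of $\cU\times\R^m\times\cY$. On $\cU\times\R^m\times\cY$ it is concave in $y$, its three partial gradients are $\ell$-Lipschitz, and $|\nabla_\theta\Phi(x,\theta^*(x),y)|\le\ell$.
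\end{assumption}
\begin{assumption}[Lower-level objective function]\label{as:g}
On $\cU\times\R^m$, $g$ is $\mu_g$-strongly convex in $\theta$ and $\nabla_\theta g$ is continuously differentiable. The operators $\nabla^2_{\theta\theta}g\in\R^{m\times m}$ and $\nabla^2_{\theta x}g\in\R^{n\times m}$ have norm at most $\ell$ and are $\ell$-Lipschitz.
\end{assumption}

These are the assumptions of \cite{AY} in a general primal norm, except that the lower-level conditions are imposed on $\cU$ and not only on $\cX$. The bound on the diameters is a rescaling. We write $\kappa\triangleq\ell/\mu_g$, $f(x)\triangleq\max_{y\in\cY}\cL(x,y)$, and $\Delta\triangleq f(x_0)-\min_\cX f$, where $x_0$ is the initial point.

\begin{definition}[Gap functions of \cite{AY}]\label{def:gap}
Let $\sigma=1/(2\ell)$, let $\mathcal P_\cY$ be the projection onto $\cY$, and set
\[
\cG_\cX(x,y)\triangleq\max_{s\in\cX}\ip{\nabla_x\cL(x,y),x-s},\qquad
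\cG_\cY(x,y)\triangleq\sigma^{-1}\big|y-\mathcal P_\cY(y+\sigma\nabla_y\cL(x,y))\big|.
\]
A point of $\cX\times\cY$ is $\epsilon$-stationary if $\cG_\cZ\triangleq\cG_\cX+\cG_\cY\le\epsilon$ at that point.
\end{definition}

An \emph{oracle call} is one evaluation of $\Phi$ and its gradient, one evaluation of $\nabla_\theta g$, or one product of $\nabla^2_{\theta\theta}g$ or $\nabla^2_{\theta x}g$ with a vector. The sets are known, and computations that involve only the sets are not counted. The notation $\tO$ hides logarithms of $1/\epsilon$, of the problem constants, and of the initial lower-level error. For the spectral norm it also hides logarithms of $n$.

\subsection{Problem Properties}
\begin{lemma}\label{lem:smooth}
Let $L\triangleq\ell(1+\kappa)^3$ and $M\triangleq\ell(1+\kappa)$. On $\cU\times\cY$, the function $\cL$ is concave and $\ell$-smooth in $y$, and
\[
\|\nabla_x\cL(x,y)-\nabla_x\cL(x',y')\|_*\le L\|x-x'\|+M|y-y'|.
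\]
\end{lemma}
\begin{proof}See Appendix \ref{app:smooth}.\end{proof}

Fix $\bar y_0\in\cY$ and $\mu>0$. Let $\cL_\mu(x,y)\triangleq\cL(x,y)-\frac\mu2|y-\bar y_0|^2$, and let $f_\mu(x)$ and $y_\mu^*(x)$ be its maximum and its maximizer over $\cY$. The next lemma says that $\nabla_x\cL(x,\cdot)$ is almost affine on near-maximizers.

\begin{lemma}\label{lem:affine}
Let $x\in\cX$, let $u_1,\dots,u_k\in\cY$ have mean $\bar u$, and let $J=f_\mu(x)-\frac1k\sum_i\cL_\mu(x,u_i)$. Then
\[
\Big\|\nabla_x\cL(x,\bar u)-\frac1k\sum_i\nabla_x\cL(x,u_i)\Big\|_*\le2\sqrt{LJ}.
\]
\end{lemma}
\begin{proof}
By concavity, $\varphi\triangleq\cL(\cdot,\bar u)-\frac1k\sum_i\cL(\cdot,u_i)$ is nonnegative on $\cU$. It is $2L$-smooth. Replacing $\cL$ by $\cL_\mu$ only increases it, so $\varphi(x)\le J$. The quantity to be bounded is $a=\|\nabla\varphi(x)\|_*$, and $a\le M\le L$. A steepest descent step of length $a/(2L)\le1/2$ from $x$ stays in $\cU$. Hence $0\le\varphi(x)-a^2/(4L)$.
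\end{proof}

\section{Proposed Method}
The method runs in epochs of $T$ steps. Epoch $k$ works on the set $\cH=x_k+\rho(\cX-x_k)\subset\cX$, which has diameter at most $\rho$. At step $t$ it chooses $s_t\in\cH$, then $y_t\in\cY$, and then computes an estimate $\hat G_t$ of $G_t\triangleq\nabla_x\cL(x_k,y_t)$ with $\|\hat G_t-G_t\|_*\le\zeta$. Let $e_t\triangleq\hat G_t-\hat G_{t-1}$.

\textbf{Primal update:} We use one of three rules. The first needs one LMO call and works in any norm.
\begin{enumerate}[(R1)]
\item Take $s_t\in\argmin_{s\in\cH}\ip{\hat G_{t-1},s}$.
\end{enumerate}
The other two learn a preconditioner during the epoch. Set $\phi_{2t-1}=\hat G_{t-1}$, $\phi_{2t}=e_t$, $p_0=x_k$, and
\begin{equation}\label{eq:primal}
p_j\in\argmin_{p\in\cH}\ \ip{\phi_j,p}+Q_j(p-p_{j-1}),\qquad s_t=p_{2t-1},
\end{equation}
where the quadratic forms $Q_j$ are as follows.
\begin{enumerate}[(R1),start=2]
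\item For the $\ell_\infty$ norm, $Q_j(h)=\frac1{2\rho}\sum_iv_{\lfloor j/2\rfloor,i}\,h_i^2$ with $v_{t,i}=(\sum_{t'\le t}e_{t',i}^2)^{1/2}$. If $\cX$ is a box, \eqref{eq:primal} is solved coordinatewise in closed form.
\item For the spectral norm, identify a matrix $h$ with $\left(\begin{smallmatrix}0&h\\h^\top&0\end{smallmatrix}\right)$, which is symmetric, has the same norm, and has order $n_0$, say. For a parameter $\alpha>0$, let $Q_j(h)=\alpha\tr(P_{j-1}h^2)$, where
\[
P_0=I/n_0,\qquad P_j=P_{j-1}+\tfrac1{2\rho^2}P_{j-1}^{1/2}(p_j-p_{j-1})^2P_{j-1}^{1/2}.
\]
\end{enumerate}
Rules (R2) and (R3) minimize a convex quadratic over $\cH$, so they are not projection-free.

\textbf{Dual update:} We take an inexact proximal step on $\cL_\mu(s_t,\cdot)$. That is, we find $y_t\in\cY$ with
\begin{equation}\label{eq:dual}
\ip{\nabla_y\cL_\mu(s_t,y_t)-\lambda(y_t-y_{t-1}),\,y-y_t}\le\zeta\qquad\text{for all }y\in\cY.
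\end{equation}

\begin{algorithm}[h]
\caption{Restarted Optimistic Primal-dual Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0\in\cX$, $\bar y_0\in\cY$, $\epsilon,\mu,\lambda,\zeta>0$, $\rho\in(0,1]$, $T\ge1$, and one of (R1)--(R3)
\FOR{$k=0,1,\dots$}
\STATE $\cH\gets x_k+\rho(\cX-x_k)$, $y_0\gets\bar y_k$; compute $\hat G_0$ and restart the rule
\FOR{$t=1,\dots,T$}
\STATE choose $s_t$ by the rule, choose $y_t$ satisfying \eqref{eq:dual}, and compute $\hat G_t$
\ENDFOR
\STATE $x_{k+1}\gets\frac1T\sum_{t=1}^Ts_t$, $\quad\bar y_{k+1}\gets\frac1T\sum_{t=1}^Ty_t$
\STATE estimate $\cG_\cZ(x_k,\bar y_{k+1})$ within $\epsilon/4$; return $(x_k,\bar y_{k+1})$ if the estimate is at most $3\epsilon/4$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Proposed Method}
We first bound the cost of one step. We then prove a descent inequality for one epoch and bound the regret that appears in it. Assumptions \ref{as:sets}--\ref{as:g} are in force throughout.

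\subsection{Analysis of the Lower-level Approximation}
\begin{lemma}\label{lem:cost}
Let $\mu,\lambda,\zeta\le\ell$. Up to logarithmic factors, an estimate $\hat G_t$ costs $\cO(\sqrt\kappa)$ oracle calls, and a point satisfying \eqref{eq:dual} costs $\cO(\sqrt\kappa)$ evaluations of $\nabla_\theta g$ and $\cO(\sqrt{\ell/\lambda})$ evaluations of $\nabla_y\Phi$. If $\Phi$ is affine in $y$, one evaluation of $\nabla_y\Phi$ suffices.
\end{lemma}
\begin{proof}
The accelerated gradient method \cite{Lan} computes $\theta$ with $|\theta-\theta^*(x)|\le\delta$ in $\cO(\sqrt\kappa)$ calls, times a logarithm. It solves the system $\nabla^2_{\theta\theta}g(x,\theta)v=\nabla_\theta\Phi(x,\theta,y)$ to accuracy $\delta$ at the same cost. By \eqref{eq:hyper} in Appendix \ref{app:smooth}, the vector $\nabla_x\Phi-\nabla^2_{\theta x}g\,v$ is then within $2L\delta$ of $\nabla_x\cL(x,y)$. Take $\delta=\zeta/(2L)$.

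For the dual step, replace $\theta^*(s_t)$ by such a $\theta$. This changes the left side of \eqref{eq:dual} by at most $\zeta/2$. It remains to maximize $\Phi(s_t,\theta,y)-\frac\mu2|y-\bar y_0|^2-\frac\lambda2|y-y_{t-1}|^2$ over $\cY$, which is $3\ell$-smooth and $\lambda$-strongly concave. A point with objective error $\delta'$ has Frank--Wolfe gap at most $\delta'/\gamma+3\ell\gamma/2$ for all $\gamma\in(0,1]$. Thus $\delta'=\zeta^2/(24\ell)$ suffices, and the accelerated method reaches it at the stated cost. In the affine case the maximizer is a single projection.
\end{proof}

\subsection{Analysis of Tracking the Maximization Component}
Fix an epoch $k$. Sums over $t$ run from $1$ to $T$ unless stated otherwise. Define
\begin{gather*}
J\triangleq f_\mu(x_k)-\frac1T\sum_t\cL_\mu(x_k,y_t),\qquad
\Gamma\triangleq\max_{s\in\cX}\frac1T\sum_t\ip{G_t,x_k-s},\qquad
S\triangleq\sum_t|y_t-y_{t-1}|^2,\\
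\Reg\triangleq\max_{u\in\cH}\sum_t\ip{\hat G_t,s_t-u},\qquad
r_k\triangleq|\bar y_k-y^*_\mu(x_k)|,\qquad V_k\triangleq f_\mu(x_k)+\frac\mu4r_k^2.
\end{gather*}
Both $J$ and $\Gamma$ are nonnegative.

\begin{lemma}\label{lem:descent}
If $\lambda=\mu T/6$ and $\zeta=L\rho^2$, then
\[
V_{k+1}\le V_k-\frac J2-\rho\Gamma-\frac{\mu S}{12}+\frac{\Reg}T+3L\rho^2.
\]
\end{lemma}
\begin{proof}
Let $y^*=y_\mu^*(x_{k+1})$. Since $x_{k+1}$ is the mean of the $s_t$, smoothness in $x$ gives
\[
f_\mu(x_{k+1})\le\frac1T\sum_t\cL_\mu(s_t,y^*)+\frac{L\rho^2}2.
\]
Strong concavity and \eqref{eq:dual} give
\[
\cL_\mu(s_t,y^*)-\cL_\mu(s_t,y_t)\le\zeta+\frac\lambda2\big(|y^*-y_{t-1}|^2-|y^*-y_t|^2-|y_t-y_{t-1}|^2\big)-\frac\mu2|y^*-y_t|^2.
\]
Since $\min_{u\in\cH}\frac1T\sum_t\ip{G_t,u-x_k}=-\rho\Gamma$, smoothness in $x$ also gives
\[
\frac1T\sum_t\cL_\mu(s_t,y_t)\le f_\mu(x_k)-J-\rho\Gamma+\frac\Reg T+\rho\zeta+\frac{L\rho^2}2.
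\]
We average the second inequality over $t$, use $\frac1T\sum_t|y^*-y_t|^2\ge r_{k+1}^2$, and add the other two:
\begin{equation}\label{eq:one}
f_\mu(x_{k+1})\le f_\mu(x_k)-J-\rho\Gamma+\frac\Reg T+3L\rho^2+\frac\mu{12}\big(|y^*-\bar y_k|^2-S\big)-\frac\mu2r_{k+1}^2.
\end{equation}
By strong concavity, $\frac\mu2|\bar y_{k+1}-y_\mu^*(x_k)|^2\le J$. The triangle inequality through $\bar y_{k+1}$ and $y^*_\mu(x_k)$ then gives $|y^*-\bar y_k|^2\le3(r_{k+1}^2+2J/\mu+r_k^2)$. Substituting this in \eqref{eq:one} proves the lemma.
\end{proof}

\subsection{Analysis of the Gradient Variation}
For vectors $a_1,\dots,a_T$ in a normed space, let $\Rad(a)\triangleq(\E\|\sum_t\varsigma_ta_t\|^2)^{1/2}$, where the $\varsigma_t$ are independent uniform signs.

\begin{lemma}\label{lem:regret}
Let $\eta>0$. Put $\beta=2$ for (R2). For (R3), put $\beta^2=C\log^3(2n_0T)$, with $C$ a large absolute constant, and $\alpha=\beta^2/(4\eta)$. Then
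\[
\Reg\le\beta^2\rho^2/\eta+\eta\Rad(e)^2.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:regret}.\end{proof}

In $\ell_1$, Lipschitz continuity of $\nabla_x\cL(x_k,\cdot)$ only bounds $\Rad(e)$ by about $M\sqrt{TS}$. If this map were linear, the signs could be moved inside it, and the bound would be $M\sqrt S$. Concavity allows the same step, at the price of an error controlled by $J$.

\begin{lemma}\label{lem:rad}
In any norm, $\Rad(e)\le M\sqrt{2S}+4T\sqrt{LJ}+2T\zeta$.
\end{lemma}
\begin{proof}
Replacing $\hat G_t$ by $G_t$ costs at most $2T\zeta$. The term $t=1$ contributes at most $M|y_1-y_0|$, so we may assume $T\ge2$. Write $G(y)=\nabla_x\cL(x_k,y)$ and fix the signs. For $2\le t\le T$, let $(u_t^+,u_t^-)$ be $(y_t,y_{t-1})$ if $\varsigma_t=1$ and $(y_{t-1},y_t)$ otherwise. Let $\bar u^\pm$ and $J^\pm$ be the means and gaps of these two families, as in Lemma \ref{lem:affine}. Each $y_t$ occurs at most twice, so $(T-1)(J^++J^-)\le2TJ$. By Lemma \ref{lem:affine},
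\begin{align*}
\Big\|\sum_{t\ge2}\varsigma_t(G_t-G_{t-1})\Big\|_*&=\Big\|\sum_{t\ge2}G(u_t^+)-\sum_{t\ge2}G(u_t^-)\Big\|_*\\
&\le(T-1)\Big(\|G(\bar u^+)-G(\bar u^-)\|_*+2\sqrt{LJ^+}+2\sqrt{LJ^-}\Big)\\
&\le M\Big|\sum_{t\ge2}\varsigma_t(y_t-y_{t-1})\Big|+4T\sqrt{LJ}.
\end{align*}
The Euclidean norm in the last line has second moment $S-|y_1-y_0|^2$. The claim follows from Minkowski's inequality and $a+\sqrt{S-a^2}\le\sqrt{2S}$.
\end{proof}

\section{Complexity Results}
\subsection{Convergence Rate of Algorithm \ref{alg}}
\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:sets}--\ref{as:g} hold. Let $0<\epsilon\le\ell$ and $\mu=\epsilon/4$. For (R1), take $T=\lceil M^2/(L\mu)\rceil$ and $\beta=1$. For (R2) and (R3), in their respective norms, take $T=\lceil M/\sqrt{L\mu}\rceil$, and take $\beta,\alpha$ from Lemma \ref{lem:regret} with $\eta=1/(192TL)$. Set
\[
\rho=\frac\epsilon{1600\beta^2L},\qquad\lambda=\frac{\mu T}6,\qquad\zeta=L\rho^2.
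\]
Then Algorithm \ref{alg} returns an $\epsilon$-stationary solution within $\cO(\beta^2L(\Delta+\epsilon)/\epsilon^2)$ epochs.
\end{theorem}
\begin{proof}
For (R2) and (R3), Lemma \ref{lem:rad} gives $\Rad(e)^2\le6M^2S+48T^2LJ+12T^2\zeta^2$. By Lemma \ref{lem:regret},
\[
\frac\Reg T\le192\beta^2L\rho^2+\frac{M^2S}{32T^2L}+\frac J4+\frac{\zeta^2}{16L}\le193\beta^2L\rho^2+\frac{\mu S}{12}+\frac J4.
\]
For (R1), $\Reg\le\rho\sum_t\|e_t\|_*\le\rho M\sqrt{TS}+2T\rho\zeta$, so
\[
\frac\Reg T\le\frac{\mu S}{12}+\frac{3\rho^2M^2}{\mu T}+2L\rho^2\le\frac{\mu S}{12}+5L\rho^2.
\]
In all cases, Lemma \ref{lem:descent} yields $V_{k+1}\le V_k-J/4-\rho\Gamma+196\beta^2L\rho^2$. Since $f-\mu/2\le f_\mu\le f$, we have $V_0-V_k\le\Delta+\epsilon$ for all $k$. Hence, unless the method has already stopped, one of the first $\lceil(\Delta+\epsilon)/(4\beta^2L\rho^2)\rceil$ epochs satisfies
\[
J/4+\rho\Gamma\le200\beta^2L\rho^2.
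\]

Consider the pair $(x_k,\bar y_{k+1})$ of that epoch. Lemma \ref{lem:affine} gives $\cG_\cX\le\Gamma+2\sqrt{LJ}$. The function $\cL_\mu(x_k,\cdot)$ is $2\ell$-smooth, and $\bar y_{k+1}$ is within $J$ of its maximum. A projected ascent step of size $\sigma$ gains at least $\sigma/2$ times the squared norm of the gradient mapping, so this norm is at most $2\sqrt{\ell J}$. Removing the regularization changes it by at most $\mu$. Therefore
\[
\cG_\cZ(x_k,\bar y_{k+1})\le\Gamma+4\sqrt{LJ}+\mu\le314\beta^2L\rho+\mu\le\epsilon/2,
\]
and the stopping test succeeds. Any pair that passes the test is $\epsilon$-stationary.
\end{proof}

\begin{corollary}\label{cor:upper}
Under the premises of Theorem \ref{thm:upper}, fix $\ell$, $\kappa$ and $\Delta$.
\begin{enumerate}[(a)]
\item For the $\ell_\infty$ and spectral norms, Algorithm \ref{alg} uses $\tO(\epsilon^{-11/4})$ oracle calls, and $\tO(\epsilon^{-5/2})$ if $\Phi$ is affine in $y$. In both cases it computes $\cO(\beta^2\epsilon^{-5/2})$ hypergradients and lower-level solutions.
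\item For any norm, Algorithm \ref{alg} with (R1) uses $\tO(\epsilon^{-3})$ oracle calls. It accesses $\cX$ only through $\cO(\epsilon^{-3})$ LMO calls.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:cost}, an epoch costs $\tO(T\sqrt\kappa+\sqrt{T\ell/\mu})$ calls, and the second term is absent in the affine case. This includes the stopping test, which needs one LMO call and both partial gradients of $\cL$ to accuracy $\epsilon/8$. There are $\cO(\beta^2\epsilon^{-2})$ epochs, with $T=\cO(\epsilon^{-1/2})$ in (a) and $T=\cO(\epsilon^{-1})$ in (b).
\end{proof}

\subsection{Matching Lower Bounds}
A deterministic method may query any points, feasible or not, and may perform any computation between queries. It must return a point of $\cX\times\cY$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\epsilon>0$ be small enough, and consider one of these cases:
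\begin{enumerate}[(a)]
\item the Euclidean, $\ell_\infty$ or spectral norm, with $K=c_0\epsilon^{-5/2}$;
\item the $\ell_\infty$ or spectral norm, with $K=c_0\epsilon^{-11/4}\log^{-11/2}(1/\epsilon)$;
\item the $\ell_1$ or nuclear norm, with $K=c_0\epsilon^{-3}$.
\end{enumerate}
Let $\cX$ and $\cY$ be the centered balls of radius $1/2$ in suitable dimensions that depend only on $\epsilon$ and the norm. Then every deterministic method that makes at most $K$ oracle calls fails to return an $\epsilon$-stationary solution on some instance that satisfies Assumptions \ref{as:sets}--\ref{as:g} with $\ell=\mu_g=1$, $x_0=0$ and $\Delta\le1$. In this instance $\Phi$ does not depend on $\theta$. In (a) and (c) it is affine in $y$. The dimensions are polynomial in $1/\epsilon$ in (a) and (b), and doubly exponential in a polynomial of $1/\epsilon$ in (c).
\end{theorem}

Part (a) is a version of the lower bound of \cite{PZL} for affine objectives and the Frank--Wolfe gap. The three parts share an outer chain. Let $r$ be a large integer; all asymptotic notation below refers to $r\to\infty$.

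\begin{lemma}\label{lem:outer}
There is a function $R(a,b)$ of $a,b\in\R^{r^2}$ with $\cO(1)$-Lipschitz gradient in the Euclidean norm, $R(0)\le0$ and $R\ge-7r^2$, which has the following properties.
\begin{enumerate}[(I)]
\item $\partial_{b_k}R=0$ if $b_k=0$. For $k\ge2$, $\partial_{a_k}R=0$ if $b_{k-1}=a_k=0$.
\item Let $\pi_k\triangleq-\partial_{a_k}R-\partial_{b_k}R$. If $b_{r^2}=0$, then
\[
\ip{\nabla R,(a,b)}+6r|\pi|+\sqrt{8r}\,|a-b|\ge3r/4.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:outer}.\end{proof}

We connect $a_k$ to $b_k$ by an inner chain of length $N$ and strength $c\in(0,1]$, where $N/c^2\le r/8$. For $1\le k\le r^2$ and $0\le l\le N$, let $\xi_{k,l}$ be linear functionals of a point $x$ in a normed space $E$. Put $a_k=\xi_{k,0}$ and $b_k=\xi_{k,N}$. Let $y_{k,l}$, for $1\le l\le N$, be the coordinates of $y$ along orthonormal vectors. The instances have the form
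\[
F(x,y)=R(a,b)+B(x,y)+\cN(x,y)-C(y),\qquad B(x,y)\triangleq c\sum_k\sum_{l=1}^Ny_{k,l}(\xi_{k,l-1}-\xi_{k,l}),
\]
with $\cN=C=0$ in the affine cases. Write $\nu=\|\nabla_xF(x,y)\|_*$. We will check the following conditions, uniformly for $\|x\|\le120r$ and all $y$.
\begin{enumerate}[(H1)]
\item $F$ is concave in $y$, and its partial gradients are $\Lambda$-Lipschitz with $\Lambda\ge1$. Moreover $C\ge0=C(0)$ and $\cN(0,\cdot)=\cN(\cdot,0)=0$.
\item $|\pi|\le2\nu+o(1)$ and $|\cN|+|\ip{\nabla_x\cN,x}|\le r\nu+o(r)$.
\item $\cN(x,y)-C(y)\ge-o(r)$ if $|y|\le r$ and $y_{k,l}$ does not depend on $l$.
\end{enumerate}
Call a linear map $P:\R^n\to E$ a \emph{quotient map} if $\|Px\|\le\|x\|$ and $\|P^\top v\|_*\ge\|v\|_*/2$ for all $x$ and $v$.

\begin{lemma}\label{lem:reduction}
Suppose (H1)--(H3) hold and $P$ is a quotient map. Let $\cX,\cY$ be the centered balls of radius $1/2$, and let
\[
\Phi(x,\theta,y)=\frac{F(60rPx,\,2ry)}{3600r^2\Lambda},\qquad g(x,\theta)=\frac{|\theta|^2}2.
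\]
Then Assumptions \ref{as:sets}--\ref{as:g} hold with $\ell=\mu_g=1$, and $\Delta\le1$ for $x_0=0$. For large $r$, every feasible $(x,y)$ with $b_{r^2}(Px)=0$ has $\cG_\cZ(x,y)\ge1/(14400\Lambda r)$.
\end{lemma}
\begin{proof}
The assumptions follow from (H1) with $\cU=\{\|x\|<2\}$. The bound on $\Delta$ follows from $F(0,\cdot)\le0$ and $F(\cdot,0)\ge-7r^2$.

Let $(x',y')=(60rPx,2ry)$, and evaluate $a,b,\pi,\nu$ at this point. Define $y''$ by $y''_{k,l}=r(a_k-b_k)/(\sqrt N|a-b|)$, with $y''=0$ if $a=b$. Then $|y''|\le r$ and $B(x',y'')=cr|a-b|/\sqrt N\ge\sqrt{8r}|a-b|$. Since $\cX$ is a ball,
\[
3600r^2\Lambda\big(\cG_\cX(x,y)+f(x)-\cL(x,y)\big)\ge\ip{\nabla_xF(x',y'),x'}+15r\nu+F(x',y'')-F(x',y').
\]
The two occurrences of $B(x',y')$ on the right cancel. By (H2), (H3) and $C\ge0$, the right side is at least
\[
\ip{\nabla R,(a,b)}+\sqrt{8r}\,|a-b|+14r\nu-o(r).
\]
By (H2) and Lemma \ref{lem:outer}(II), this is at least $3r/4-o(r)\ge r/2$.

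It remains to compare $f-\cL$ with $\cG_\cY$. Let $v=\nabla_y\cL(x,y)$ and $y^+=\mathcal P_\cY(y+\sigma v)$. Since $\nabla_y\cL(0,0)=0$, we have $|v|\le1$. For $u\in\cY$, the projection inequality gives $\ip{v,u-y^+}\le\cG_\cY$, and also $\ip{v,y^+-y}\le\sigma\cG_\cY$. By concavity, $f(x)-\cL(x,y)\le2\cG_\cY(x,y)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{The resisting oracle.} In each case, $F$ is a fixed function of finitely many linear functionals of $(x,y)$, which we call coordinates. They are divided into $Q=r^2(N+1)$ groups, indexed by $(k,l)$ in lexicographic order. In (a) and (c), group $(k,0)$ is $\{a_k\}$, and group $(k,l)$ is $\{\xi_{k,l},y_{k,l}\}$ for $l\ge1$. We need the following zero-chain property.
\begin{enumerate}[(Z)]
\item[(Z)] If the coordinates in groups $i,\dots,Q$ vanish, then so do the partial derivatives of $F$ with respect to the coordinates in groups $i+1,\dots,Q$.
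\end{enumerate}
For $R+B$, this follows from Lemma \ref{lem:outer}(I) and the form of $B$.

Suppose a method makes fewer than $Q$ calls. Pad its queries with copies of its output to obtain $Q$ queries. After query $i$, choose the functionals of group $i$ so that they vanish at the images of queries $1,\dots,i$ under $(x,y)\mapsto(60rPx,2ry)$. By (Z), the answer to query $i$ depends only on the functionals chosen so far. The answers are therefore consistent with the final instance, and $b_{r^2}=0$ at the output. If the coordinates in a Euclidean space are required to be orthonormal, this choice is possible once the dimension exceeds their number by $Q$.

By Lemma \ref{lem:reduction}, the output is not $\epsilon$-stationary if $14400\Lambda r<1/\epsilon$. It thus suffices to construct instances with $\Lambda=\cO(1)$ and $N=\Theta(r^{1/2})$ in (a), with $\Lambda=\cO(\log^2r)$ and $N=\Theta(r^{3/4})$ in (b), and with $\Lambda=\cO(1)$ and $N=\Theta(r)$ in (c).

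\medskip\noindent\textbf{Quotient maps.} There is a multiset $\Omega$ of $\cO(s^2)$ vectors in $\{\pm1\}^s$ whose coordinates are uniform and four-wise independent \cite{ABI}. Define $P^\top v=(\ip{\varsigma,v}/|\Omega|)_{\varsigma\in\Omega}$. The second and fourth moments give $|v|/\sqrt3\le\|P^\top v\|_1\le|v|$. So $P$ is a quotient map from $\ell_\infty$ onto Euclidean $\R^s$. Applied blockwise, it handles any product of Euclidean spaces normed by the largest block norm. Next, mapping basis vectors to a $1/2$-net of the unit sphere gives a quotient map from $\ell_1$, in exponential dimension, onto any normed space. Finally, taking the diagonal of a matrix is a contraction from the spectral norm to $\ell_\infty$ and from the nuclear norm to $\ell_1$. Its adjoint is an isometry in both cases, so we may compose with it.

\medskip\noindent\textbf{Part (a).} Let $N=\lfloor\sqrt{r/8}\rfloor$ and $c=N^{-1/2}$. Let $E$ be Euclidean, and let $a_k$, $b_k$ and $c\xi_{k,l}$ for $0<l<N$ be orthonormal coordinates. The form $B$ has norm at most $2$, so $\Lambda=\cO(1)$. It is unchanged when all the $\xi_{k,l}$ with the same $k$ are shifted together, so
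\begin{equation}\label{eq:net}
\sum_{l=0}^N\partial_{\xi_{k,l}}F=-\pi_k.
\end{equation}
Cauchy--Schwarz gives $|\pi|\le\sqrt{2+Nc^2}\,\nu\le2\nu$. Thus (H1)--(H3) hold.

\medskip\noindent\textbf{Part (c).} Let $N=\lfloor r/8\rfloor$ and $c=1$. A point of $E$ consists of $r^2$ blocks $x^k$, each of dimension $(Q(N+1))^{N+1}$, and $\|x\|^2=\sum_k\|x^k\|_1^2$. We take $\xi_{k,l}=\ip{u_{k,l},x^k}$, where $u_{k,l}$ equals $1$ on a set $S_{k,l}$ and has modulus at most $1/N$ elsewhere. The sets are nested: $S_{k,0}\supset\dots\supset S_{k,N}\ne\emptyset$.

We check that the oracle can make such a choice. Let $\mathcal V$ be the span of the $k$th blocks of the queries so far, so $\dim\mathcal V\le Q$. An Auerbach basis $(v^s)$ of $\mathcal V$ gives weights $\omega_i=\sum_s|v_i^s|$, of total mass at most $Q$, such that $|v_i|\le\omega_i\|v\|_1$ for all $v\in\mathcal V$. Split $S_{k,l-1}$, or the whole block if $l=0$, into $Q(N+1)$ equal parts, and let $S=S_{k,l}$ be the lightest part. Then $\|v_S\|_1\le\|v_{S^c}\|_1/N$ on $\mathcal V$. Hence $v_{S^c}\mapsto-\sum_{i\in S}v_i$ is a well-defined functional of norm at most $1/N$. A Hahn--Banach extension of it gives the entries of $u_{k,l}$ off $S$, and then $u_{k,l}$ vanishes on $\mathcal V$.

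Since the sets are nested, $\sum_l|\xi_{k,l-1}-\xi_{k,l}|\le3\|x^k\|_1$. Also $|a_k|,|b_k|\le\|x^k\|_1$, so $\Lambda=\cO(1)$. By \eqref{eq:net}, the derivative of $F$ with respect to $x_i^k$ is $-\pi_k$ for $i\in S_{k,N}$. Hence $|\pi|\le\nu$, and (H1)--(H3) hold.

\medskip\noindent\textbf{Part (b).} A chain longer than the one in (a) would violate $|\pi|\le2\nu$. We restore this inequality with coarse variables $h$, each of which moves a whole segment of the chain. Their linear coupling with $y$ would reveal a whole segment of dual directions at once, and the term $\cN$ cancels this leak. Cancellation costs curvature for each coarse variable on which it acts, so we make it act on only $\cO(\log r)$ of them, apart from very small ones.

\emph{Step 1: the linear part.} Let $\tau=\lfloor(r/8)^{1/4}\rfloor$, $N=\tau^3$ and $c=\tau^{-1/2}$. Let $E$ be a product of $\tau^2$ Euclidean spaces, normed by the largest block norm, so that the dual norm is the sum of the block norms. Block $0$ has orthonormal coordinates $a_k$, $b_k$ and $z_{k,l}$ for $0<l<N$. For $1\le j<\tau^2$, block $j$ has orthonormal coordinates $(h_{k,j})_k$. We write $\|h\|=\max_j|(h_{k,j})_k|$ and $h_{k,0}=h_{k,\tau^2}=0$. With the hat functions $w_j(l)=(1-|l-j\tau|/\tau)_+$, set
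\[
\xi_{k,l}=c^{-1}(\log^2r)\,z_{k,l}+\sum_{j=1}^{\tau^2-1}w_j(l)h_{k,j},\qquad\delta_{k,l}=y_{k,l}-y_{k,l+1}\qquad(0<l<N).
\]
Summation by parts gives
\[
B=c\sum_k(a_ky_{k,1}-b_ky_{k,N})-(\log^2r)\ip{z,\delta}-\ip{Ah,y},
\]
where $\ip{Ah,y}=\sum_{k,j,l}c\,w_j(l)h_{k,j}\delta_{k,l}$. Explicitly,
\[
(Ah)_{k,l}=\frac c\tau(h_{k,j}-h_{k,j-1})\qquad\text{for }(j-1)\tau<l\le j\tau.
\]
By the choice of $c$,
\begin{equation}\label{eq:A}
|Ah|^2\le4\tau^{-2}\sum_{k,j}h_{k,j}^2\le4\|h\|^2,\qquad\sum_lc^2w_j(l)^2\le1.
\end{equation}
In particular, $B$ has norm $\cO(\log^2r)$.

\emph{Step 2: the nonlinear part.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $Z(p,s)=ps\,\chi(s/p)$, with $Z(0,s)=0$. This function is homogeneous of degree two and smooth away from the origin. So it is continuously differentiable, and its second derivatives are bounded by an absolute constant $C_1$. It vanishes for $|s|\ge|p|$, and
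\begin{equation}\label{eq:Z}
\partial_sZ(p,0)=p,\qquad|\partial_pZ(p,s)|=\cO(\min\{|p|,|s|\}).
\end{equation}
Let $\omega=r^{-3}$, and let $q$ be the least even integer above $\log r$. List the pairs $(k,j)$ with $1\le j<\tau^2$ lexicographically by a single index $i$, and define the smooth maps
\[
h_i^{\rm S}=h_i\,\chi(h_i/\omega),\qquad
h_i^{\rm L}=h_i\big(1-\chi(h_i/\omega)\big)\,\chi\Big(\frac{4\|h_{\ge i+2}\|_q^2}{h_i^2}\Big),
\]
with $h_i^{\rm L}=0$ when $h_i=0$. By construction,
\begin{equation}\label{eq:split}
h_{\ge i+2}=0\quad\Longrightarrow\quad h_i=h_i^{\rm S}+h_i^{\rm L}.
\end{equation}
Let $H$ be the Huber function with $H(0)=H'(0)=0$ and $H''=\mathbf 1_{[-\omega,\omega]}$. Define
\begin{align*}
\cN&=\sum_{k,l}Z\big((Ah^{\rm S})_{k,l},\,y_{k,l}\big)+\sum_{k,j,l}Z\big(c\,w_j(l)h^{\rm L}_{k,j},\,\delta_{k,l}\big),\\
C&=C_1\Big(|\delta|^2+\sum_{k,l}H(y_{k,l})\Big).
\end{align*}

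\emph{Step 3: the zero-chain property.} Group $(k,0)$ is $\{a_k\}$, and group $(k,N)$ is $\{b_k,y_{k,N}\}$. For $0<l<N$, group $(k,l)$ contains $z_{k,l}$ and $y_{k,l}$, and it also contains $h_{k,j}$ if $l=(j-1)\tau+1$. Property (Z) for the derivatives in $a$, $b$ and $z$ is checked as before.

Suppose the group of $h_{k,j}$ and all later groups vanish. Then every $y_{k,l}$ that $A$ couples to $h_{k,j}$ is zero. By \eqref{eq:Z}, both $B$ and the first sum in $\cN$ have zero derivative in $h_{k,j}$. So does the second sum, since the derivative of $h^{\rm L}$ with respect to a vanishing coordinate is zero.

Now suppose that group $(k,l-1)$ and all later groups vanish, and let $(j-1)\tau<l\le j\tau$. Then $y_{k,l}$ and the differences $\delta$ that involve it are zero. By \eqref{eq:Z},
\[
\partial_{y_{k,l}}F=-\big(A(h-h^{\rm S}-h^{\rm L})\big)_{k,l}.
\]
This entry involves only the indices $(k,j-1)$ and $(k,j)$. All coarse variables after $(k,j)$ vanish, so the entry is zero by \eqref{eq:split}. This proves (Z).

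\emph{Step 4: concavity and smoothness.} We have $|(Ah^{\rm S})_{k,l}|\le2\omega c/\tau\le\omega$. So each term of the first sum in $\cN$ is supported on $|y_{k,l}|\le\omega$, where $C_1H$ dominates its curvature. Each $\delta_{k,l}$ occurs in at most two nonzero terms of the second sum, and $C_1\delta_{k,l}^2$ dominates their curvature. Hence $F$ is concave in $y$.

For $\|h\|\le120r$, let
\[
\mathcal I=\{i:\ |h_i|\ge\omega/2,\ \|h_{\ge i+2}\|_q\le|h_i|/2\}.
\]
If $i\notin\mathcal I$, then $h_i^{\rm L}$ vanishes near $h$. If $i\in\mathcal I$ and $i'\ge i+2$, then $|h_{i'}|\le|h_i|/2$. Therefore $|\mathcal I|=\cO(\log r)$.

Let primes denote derivatives along a direction $(u,v)$ in the variables $(h,y)$. We have $\|u\|_q\le\tau^{2/q}\|u\|=\cO(\|u\|)$. The function $\|\cdot\|_q^2$ has first derivative at most $2\|\cdot\|_q\|u\|_q$ and second derivative at most $2(q-1)\|u\|_q^2$ in modulus. Also, $\chi(h_i/\omega)$ varies only where $1/\omega\le1/|h_i|$. For $i\in\mathcal I$, the product rule thus gives
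\begin{equation}\label{eq:hL}
|h_i^{\rm L}|\le|h_i|,\qquad|(h_i^{\rm L})'|=\cO(\|u\|),\qquad|(h_i^{\rm L})''|=\cO(q\|u\|^2/|h_i|).
\end{equation}
Outside the null set where some $y_{k,l}$ or $\delta_{k,l}$ vanishes, each term $Z(p,s)$ of $\cN$ has second derivative
\[
\cO\big((p')^2+(s')^2+|p||p''|\big).
\]
The terms $(s')^2$ add up to $\cO(|v|^2)$. In the first sum, the bounds $|h_i^{\rm S}|\le\omega$, $(h_i^{\rm S})'=\cO(|u_i|)$ and $(h_i^{\rm S})''=\cO(u_i^2/\omega)$ show that the other terms add up to $\cO(\tau^{-2}\sum_iu_i^2)=\cO(\|u\|^2)$. In the second sum, they add up to $\cO(q|\mathcal I|\|u\|^2)$ by \eqref{eq:A} and \eqref{eq:hL}. Since $\nabla\cN$ is locally Lipschitz, polarization gives (H1) with $\Lambda=\cO(\log^2r)$.

\emph{Step 5: conditions (H2) and (H3).} There are at most $r^3$ dual coordinates. By \eqref{eq:A}, \eqref{eq:Z} and \eqref{eq:hL},
\begin{equation}\label{eq:gradN}
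\|\nabla_x\cN\|_*=\cO\big(r^{3/2}\omega+|\mathcal I||\delta|\big)=\cO\big(r^{-3/2}+|\delta|\log r\big).
\end{equation}
As $\cN(0,y)=0$, both $|\cN|$ and $|\ip{\nabla_x\cN,x}|$ are $\cO(r^{-1/2}+r|\delta|\log r)$. From $\nabla_zF=-(\log^2r)\delta$ we get $|\delta|\le\nu/\log^2r$. This proves the second half of (H2). If $\delta=0$ and $|y|\le r$, then $|\cN|=\cO(r^{-1/2})$ and $C\le C_1\omega\sum_{k,l}|y_{k,l}|=\cO(r^{-1/2})$. This proves (H3).

Finally, differentiating $R+B$ gives
\[
\pi_k=-\partial_{a_k}F-\partial_{b_k}F-\sum_j\partial_{h_{k,j}}(F-\cN)+c\sum_{l=1}^{N-1}\Big(1-\sum_jw_j(l)\Big)\delta_{k,l}.
\]
The last coefficient lies in $[0,1]$ and vanishes for $\tau\le l\le N-\tau$. Taking Euclidean norms over $k$ and using \eqref{eq:gradN}, we obtain, for large $r$,
\[
|\pi|\le\sqrt2\,\nu+\|\nabla_x\cN\|_*+\sqrt2\,|\delta|\le2\nu+o(1).
\]
This is the first half of (H2), and the proof is complete.
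\end{proof}

\begin{remark}
Corollary \ref{cor:upper} and Theorem \ref{thm:lower} give the last two rows of Table \ref{tab}. For the spectral norm the hard instances have polynomial dimension, so the factors $\log n$ in the upper bound are logarithmic in $1/\epsilon$. Part (c) concerns dimension-free guarantees only. It does not exclude faster rates on the $\ell_1$ ball with factors of $\log n$.
\end{remark}
\begin{remark}
In part (a), $\nabla_y\Phi$ does not depend on $y$, so repeated dual gradient queries at one primal point give no information. The number of primal gradient queries plus the number of distinct primal points must therefore be $\Omega(\epsilon^{-5/2})$. For $\ell_\infty$, Corollary \ref{cor:upper}(a) matches this up to a constant, even for concave $\Phi$. The extra factor $\epsilon^{-1/4}$ is paid only in evaluations of $\nabla_y\Phi$, which need no further lower-level solves.
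\end{remark}

\section{Conclusions}
We determined, up to logarithmic factors, the deterministic oracle complexity of high-dimensional SPB problems with a Euclidean maximization variable. For the $\ell_\infty$ and spectral norms it is $\epsilon^{-11/4}$ for concave objectives and $\epsilon^{-5/2}$ for affine ones. In the worst case over all norms and dimensions, it is $\epsilon^{-3}$ for both. The lower bounds do not cover randomized methods. The upper bounds use inner loops, and they use regularity on a neighborhood of $\cX$. We also leave open the exponent for concave objectives in $\ell_p$ with $2<p<\infty$.

\appendix
\section{Auxiliary Lemmas}
\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}
The claims about $\cL(x,\cdot)$ are immediate. Define
\[
v(x,\theta,y)=[\nabla^2_{\theta\theta}g]^{-1}\nabla_\theta\Phi,\qquad\Psi(x,\theta,y)=\nabla_x\Phi-\nabla^2_{\theta x}g\,v.
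\]
By the implicit function theorem, $\theta^*$ is $\kappa$-Lipschitz and $\nabla_x\cL(x,y)=\Psi(x,\theta^*(x),y)$. Let subscript $1$ denote values at $(x,\theta^*(x),y)$, and let subscript $2$ denote values at any point of the domain at distance $\delta$ from it. Write $H_i$ for $\nabla^2_{\theta\theta}g$ at the two points. Then $|v_1|\le\kappa$ and
\[
v_1-v_2=H_2^{-1}(\nabla_\theta\Phi_1-\nabla_\theta\Phi_2)+H_2^{-1}(H_2-H_1)v_1.
\]
So $|v_1-v_2|\le(\kappa+\kappa^2)\delta$, and
\begin{equation}\label{eq:hyper}
\|\Psi_1-\Psi_2\|_*\le\ell\delta+\ell\kappa\delta+\ell(\kappa+\kappa^2)\delta=\ell(1+\kappa)^2\delta.
\end{equation}
Changing $x$ to $x'$ gives $\delta\le(1+\kappa)\|x-x'\|$, which yields $L$. Changing only $y$ leaves the second derivatives of $g$ fixed, which yields $M$.\qed

\subsection{Proof of Lemma \ref{lem:regret}}\label{app:regret}
Let $h_j=p_j-p_{j-1}$ and $u\in\cH$. Optimality in \eqref{eq:primal} gives
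\[
\ip{\phi_j,p_j-u}\le Q_j(u-p_{j-1})-Q_j(u-p_j)-Q_j(h_j).
\]
Also $\sum_t\ip{\hat G_t,s_t-u}=\sum_{j=1}^{2T}\ip{\phi_j,p_j-u}-\sum_t\ip{e_t,h_{2t}}$. With $Q_0=0$, we obtain
\begin{equation}\label{eq:reg}
\sum_t\ip{\hat G_t,s_t-u}\le\sum_{j=1}^{2T}(Q_j-Q_{j-1})(u-p_{j-1})-\sum_{j=1}^{2T}Q_j(h_j)-\sum_t\ip{e_t,h_{2t}}.
\end{equation}
For both rules, the forms $Q_j$ are nondecreasing in $j$.

\medskip\noindent\textbf{Rule (R2):} The first sum on the right of \eqref{eq:reg} is at most $\rho\|v_T\|_1/2$. By Young's inequality, the other two together are at most $\frac\rho2\sum_{t,i}e_{t,i}^2/v_{t,i}\le\rho\|v_T\|_1$, where $0/0=0$. Khintchine's inequality, $\E|\sum_t\varsigma_ta_t|\ge(\sum_ta_t^2/2)^{1/2}$, applied in each coordinate gives $\|v_T\|_1\le\sqrt2\Rad(e)$. Hence $\Reg\le4\rho\Rad(e)\le4\rho^2/\eta+\eta\Rad(e)^2$.

\medskip\noindent\textbf{Rule (R3):} Let $D_j=h_j/\rho$, so that $\|D_j\|\le1$, and let $W=\tr P_{2T}\ge1$. The first sum on the right of \eqref{eq:reg} is at most $\alpha\rho^2W$, and the second equals $2\alpha\rho^2(W-1)$. We claim that
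\begin{equation}\label{eq:claim}
\Rad((D_{2t})_t)^2\le\beta^2W.
\end{equation}
Given the claim,
\[
-\sum_t\ip{e_t,h_{2t}}=-\E\Big\langle\sum_t\varsigma_te_t,\sum_t\varsigma_th_{2t}\Big\rangle\le\eta\Rad(e)^2+\frac{\rho^2\beta^2W}{4\eta}.
\]
Since $\alpha=\beta^2/(4\eta)$, the terms in $W$ cancel, and $\Reg\le2\alpha\rho^2+\eta\Rad(e)^2$, as required.

To prove \eqref{eq:claim}, let $R_j=(P_j+sI)^{-1}$ for $s>0$. Since $0\preceq P_j-P_{j-1}\preceq P_{j-1}/2$,
\[
R_{j-1}-R_j\succeq\tfrac23R_{j-1}(P_j-P_{j-1})R_{j-1}=\tfrac13R_{j-1}P_{j-1}^{1/2}D_j^2P_{j-1}^{1/2}R_{j-1}.
\]
Fix a unit vector $v$, and let $z_j(s)=D_jP_{j-1}^{1/2}R_{j-1}v$. Telescoping gives $\sum_j|z_j(s)|^2\le3/s$. The spectrum of each $P_j$ lies in $[1/n_0,W]$, so also $|z_j(s)|\le\min\{\sqrt{n_0},\sqrt W/s\}$. The identity $\int_0^\infty\sqrt a\,(a+s)^{-1}s^{-1/2}\,ds=\pi$ for $a>0$ gives $D_jv=\frac1\pi\int_0^\infty z_j(s)s^{-1/2}\,ds$. We apply Minkowski's inequality and split the integral at $1/(2Tn_0)$ and $2TW$:
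\[
\Big(\sum_j|D_jv|^2\Big)^{1/2}\le\frac{4+\sqrt3\log(4T^2n_0W)}\pi.
\]
Hence $\|\sum_jD_j^2\|=\cO(W\log^2(2n_0T))$. The matrix Khintchine inequality \cite{Tro} states that $\E\|\sum_t\varsigma_tA_t\|^2\le(1+2\lceil\log n_0\rceil)\|\sum_tA_t^2\|$ for symmetric $A_t$ of order $n_0$. Taking $A_t=D_{2t}$ proves \eqref{eq:claim}.\qed

\subsection{Proof of Lemma \ref{lem:outer}}\label{app:outer}
Let $\psi(u)=\int_0^u\min\{1,s_+\}\,ds$, and define
\[
\psi_1(u)=\psi(u)-\psi(u-1),\qquad\psi_2(u)=\psi(u+2)-\psi(u-4),\qquad\psi_3(u)=\psi(u-2).
\]
The function $\psi_1$ increases from $0$ to $1$ on $[0,2]$. The function $\psi_2$ increases from $0$ to $6$ on $[-2,5]$, with slope $1$ on $[-1,4]$. Let $\Theta(0)=0$ and $\Theta'(U)=\psi'(2-8U/r)$. With $b_0=2$, set $R=R^1+R^2$, where
\[
R^1=\sum_k\big(\psi(-a_k)-\psi_1(b_{k-1})\psi_2(a_k)\big),\qquad R^2=-\Theta(U),
\]
and $U=\sum_k\psi(t_k)$ with $t_k=\psi_3(a_k)-\psi_3(b_k)$.

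The bounds on $R$ and property (I) follow directly. The functions $R^1$ and $U$ have $\cO(1)$-Lipschitz gradients. Since $(\psi')^2\le2\psi$, we have $|\nabla U|^2\le4U$. Also $|\Theta''|\le8/r$, and $\Theta''(U)=0$ for $U>r/4$. Hence $\nabla R^2$ is $\cO(1)$-Lipschitz as well.

For (II), split $\pi=\pi^1+\pi^2$ according to $R=R^1+R^2$. Each partial derivative of $R^1$ is nonpositive, and it vanishes when its variable is at least $5$. So $\pi^1\ge0$ and $\ip{\nabla R^1,(a,b)}\ge-5\sum_k\pi_k^1$. Next,
\[
\pi_k^2=\Theta'(U)\psi'(t_k)\big(\psi_3'(a_k)-\psi_3'(b_k)\big)\ge0,
\]
because $t_k>0$ implies $a_k>b_k$. In that case, as $\psi_3''$ is supported on $[2,3]$,
\[
a_k\psi_3'(a_k)-b_k\psi_3'(b_k)\le t_k+3\big(\psi_3'(a_k)-\psi_3'(b_k)\big).
\]
Using $t\psi'(t)\le2\psi(t)$ and $U\Theta'(U)\le r/8$, we get $\ip{\nabla R^2,(a,b)}\ge-r/4-3\sum_k\pi_k^2$. Since $\sum_k\pi_k\le r|\pi|$,
\[
\ip{\nabla R,(a,b)}\ge-5r|\pi|-r/4.
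\]
It remains to show that $|\pi|\ge1$ or $\sqrt{8r}|a-b|\ge r$. Suppose the second inequality fails. Then $U\le|a-b|^2/2\le r/8$, so $\Theta'(U)=1$. Let $k\ge1$ be the first index with $b_k\le2$, which exists because $b_{r^2}=0$. Then $\psi_1(b_{k-1})=1$. If $a_k\le4$, then $\pi_k^1\ge\psi'(-a_k)+\psi_2'(a_k)\ge1$. If $a_k>4$, then $t_k\ge1$ and $\pi_k^2=1$.\qed

\end{document}
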